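# Constant-Factor Approximation of Soft Clustering Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft clustering, the cost of a data point depends on its distances to all centers. We give one deterministic polynomial-time algorithm for a general class of such objectives. Each point may have its own cost function, accessed only through evaluations. We require that costs do not increase when centers are added or moved closer. We also require that they fall by at most a factor $\beta$ when all distances are halved and all centers are duplicated. In any metric space and for any $K$, the algorithm returns exactly $K$ centers whose cost is within a factor $\beta^{O(\log\beta)}$ of the optimum.

The guarantee holds uniformly along the transition from soft to hard clustering. We obtain absolute constant factors for fuzzy $K$-means with any fuzzifier in $(1,3]$, for the whole annealing path of power $K$-means from the harmonic mean onwards, and for the free energy of deterministic annealing at every temperature. Fuzzifier and temperature are part of the input. In this setting no polynomial-time approximation scheme exists unless P = NP. For the general class, a factor $\beta/3$ is NP-hard to achieve.

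## 1 Introduction

Many clustering methods replace the nearest-center rule of $K$-means by graded assignments. Examples are fuzzy $K$-means (Dunn, 1973; Bezdek, 1981), $K$-harmonic means (Zhang et al., 1999), power $K$-means (Xu and Lange, 2019) and deterministic annealing (Rose et al., 1990); see Teboulle (2007) for a unified treatment. Their objectives are usually minimized by alternating updates, which can end at arbitrarily poor solutions (Blömer et al., 2020).

For $K$-means itself, constant-factor approximations have long been available (Kanungo et al., 2004). Their analyses partition the data among the centers, and soft objectives have no such partition. A point may be served by one close center or by the combined effect of many distant ones. Blömer et al. (2018) asked whether fuzzy $K$-means has an efficient constant-factor approximation.

We study this question for soft objectives in general, with the degree of softness as part of the input. The second requirement matters in applications. Annealing methods drive their objective towards $K$-means, and in dimension $D$ a fuzzifier of $1+2/D$ has been recommended (Winkler et al., 2011). A guarantee for each fixed fuzzifier or temperature does not cover these uses.

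We show that two elementary conditions on the costs suffice for a constant factor. No convexity, smoothness or closed form is needed, and neither the ratio nor the running time degrades in the hard limit. The result is one of complexity theory: its constants are very large and have not been optimized.

Sec. 2 states the problem, the algorithm and the guarantee. Sec. 3 reviews earlier work and the techniques we borrow. Sec. 4 shows how to optimize a truncated form of the objective, and Sec. 5 proves the main result. Sec. 6 applies it to concrete objectives and gives lower bounds. Sec. 7 discusses the results.

## 2 Soft Clustering by Truncated Costs – Summary of the Algorithm

### 2.1 Problem Description and Notation

Let $X$ be a set of $N\ge2$ distinct points of a metric space with distance $d$. The squared distances within $X$ are rational and part of the input. A *solution* is a finite non-empty multiset $C$ of centers, so centers may coincide. Sums and differences of multisets respect multiplicities. We write $B(x,r)$ for the closed ball, and $\log$ for the logarithm to base two.

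For a measure $\mu$ we abbreviate $\mu(x,r)=\mu(B(x,r))$. Multisets are treated as counting measures. Thus $C(x,r)$ is the number of centers within distance $r$ of $x$.

A *profile* is a bounded, non-decreasing, right-continuous function $n:[0,\infty)\to\{0,1,2,\dots\}$ that is not identically zero. Equivalently, it is a non-empty list of distances $a_1\le a_2\le\dots$, with $n(r)=\#\{i:a_i\le r\}$. Each $x\in X$ has a cost function $f_x$ from profiles to $[0,\infty)$. We write $f_x(C)$ for its value at the profile $C(x,\cdot)$. The objective is

$$
\Phi(C)=\sum_{x\in X}f_x(C),\qquad \mathrm{OPT}=\inf_{|C|=K}\Phi(C),
$$

where centers may lie anywhere in the metric space.

For $\beta\ge 2$, the costs are called *$\beta$-admissible* if the following holds for all $x$ and all profiles.

- **(A1)** If $n\ge n'$ pointwise, then $f_x(n)\le f_x(n')$.
- **(A2)** $f_x(n)\le\beta f_x(n^+)$, where $n^+(r)=2n(2r)$.

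The profile $n^+$ arises by halving all distances and duplicating all centers. Iterating (A2) and then applying (A1) gives the form in which we use both conditions. For $\lambda\ge1$,

$$
n'(r)\le\lambda\, n(\lambda r)\ \text{ for all } r\quad\Longrightarrow\quad f_x(n)\le\beta^{\lceil\log\lambda\rceil}f_x(n'). \tag{1}
$$

Costs are accessed through an oracle which, given $x$ and $n$, returns a rational number in $[f_x(n),2f_x(n)]$. Polynomial time means polynomial in $N$, $K$ and the bit lengths of the input and of the oracle's answers.

### 2.2 The Algorithm

A *background* $b$ assigns to each $x$ a function $b_x$ that is either a profile or zero. A solution $C$ *supplies* $b$ if $C(x,r)\ge b_x(r)$ for all $x\in X$ and $r\ge0$.

Let $\mathbf 1_\rho$ be the profile of a single center at distance $\rho$. We define *truncated costs* by

$$
g_x(\rho)=f_x\big(\max\{b_x,\mathbf 1_\rho\}\big),\qquad \Psi_b(C)=\sum_{x\in X}g_x\big(d(x,C)\big). \tag{2}
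$$

Under $\Psi_b$, a point sees its nearest center, and the fixed background stands in for all other centers. By (A1), $g_x$ is non-decreasing. By (1),

$$
g_x(\lambda\rho)\le\beta^{\lceil\log\lambda\rceil}g_x(\rho)\qquad(\lambda\ge1). \tag{3}
$$

Sec. 4 provides a procedure $\mathrm{Solve}(b,k)$ which competes with the truncated cost of every $k$-center solution in $X$ that supplies $b$. The algorithm starts with far too many centers, reads a background off its current solution, and halves the surplus.

**Algorithm 1.**

1. Let $S$ consist of $K$ copies of every data point.
2. While the surplus $j=|S|-K$ is positive, do the following.
   - Let $\nu$ be the probability measure on $X$ proportional to the oracle values for $f_x(S)$. If they all vanish, let $\nu$ be uniform.
   - For each $u=1,\dots,|S|$, call $\mathrm{Solve}(b,K)$ and $\mathrm{Solve}(b,K+\lfloor j/2\rfloor)$ with
   $$\mu=S+u\,\nu,\qquad b_x(r)=\big\lfloor \mu(x,r/2)/64\big\rfloor. \tag{4}$$
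   - Replace $S$ by the cheapest solution with $K+\lfloor j/2\rfloor$ centers found in this round. If there is none, leave the loop.
3. Return the cheapest solution with $K$ centers found in any round.

Solutions are compared using the oracle, so each choice of a cheapest solution loses at most a factor two. The algorithm does not need to know $\beta$.

**Main result (Prop. 7).** For $\beta$-admissible costs, Alg. 1 runs in deterministic polynomial time and returns $K$ centers $C$ with

$$
\Phi(C)\le\beta^{\,38+16\log\beta}\;\mathrm{OPT}. \tag{5}
$$

Readers interested in particular objectives may continue with Sec. 6.

## 3 Approximation of Center-Based Objectives and Related Work

### 3.1 Guarantees for Soft Objectives

The fuzzy cost with fuzzifier $m$ is within a factor $K^{m-1}$ of the $K$-means cost. Algorithms for $K$-means therefore give ratios polynomial in $K$ (Aggarwal and Krishnan, 2012). Blömer et al. (2018, 2020) give $(1+\varepsilon)$-approximations in time exponential in $K$. Huleihel et al. (2021) obtain efficient algorithms with the help of similarity queries to an expert. For the free energy of deterministic annealing, the comparison with $K$-means loses an additive $\ln K$ per point.

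Constant factors for arbitrary $K$ are known for certain costs that are linear in the sorted distances. These include fault-tolerant $K$-median (Hajiaghayi et al., 2016) and ordered weighted averages with non-increasing weights (Byrka et al., 2018). Those results do not cover the nonlinear costs above. Conversely, fault-tolerant costs need not satisfy (A2).

### 3.2 Techniques

Several ingredients of our proof adapt known ideas.

- The rounding in Sec. 4 selects balls scale by scale, in decreasing order of fractional mass. It follows the algorithm of Bajpai et al. (2021) for priority $K$-center with outliers, and additionally preserves the number of centers in each ball. Laminar rounding is also used by Hajiaghayi et al. (2016).
- Prop. 3 is a version of a known principle: two solutions either share many isolated pairs of centers, or many centers can be dropped (Cohen-Addad et al., 2016, 2019; Fichtenberger et al., 2021).
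- Prop. 4 uses greedy capture of balls, as in proportionally fair clustering (Chen et al., 2019; Aziz et al., 2024).
- Weighting points by their current cost is the idea of $K$-means++ (Arthur and Vassilvitskii, 2007).

We prove each of these statements in the form needed. Our contribution is the reduction of general soft costs to (2), together with a procedure that finds a suitable background and ends with exactly $K$ centers.

## 4 Optimization of Truncated Costs

We first replace the overlapping balls of the metric by a *laminar* family, in which any two sets are nested or disjoint. In this section and the next, balls are subsets of $X$.

**Proposition 1.** Given a rational measure $y$ on $X$, one can compute in polynomial time a laminar family $\mathcal L$ that contains $X$ and all singletons and has the following property. For every $x\in X$ and $r\ge0$, some $U\in\mathcal L$ satisfies

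$$
U\subseteq B(x,24r)\qquad\text{and}\qquad y(U)\ge y(x,r).
$$

**Proof.** Let $r_0$ be the smallest positive distance in $X$, and let $r_i=4^ir_0$. Start with the singletons. Process the levels $i=0,1,\dots$ up to the first with $r_i\ge\operatorname{diam}X$. We maintain that, before level $i$, the family is laminar and all its sets have diameter at most $r_i$.

At level $i$, scan the points $x$ in non-increasing order of $y(x,r_i)$. A point becomes a *leader* if no earlier leader of this level is within distance $4r_i$. For each leader $v$, add the union $U_v$ of all maximal sets of the previous family that meet $B(v,r_i)$. Then

$$
B(v,r_i)\subseteq U_v\subseteq B(v,2r_i).
$$

Hence the new sets are pairwise disjoint and have diameter at most $r_{i+1}$. The family remains laminar, and the last level adds $X$.

By the scanning order, each $x$ has a leader $v$ with $d(x,v)\le4r_i$ and $y(v,r_i)\ge y(x,r_i)$. For this leader, $U_v\subseteq B(x,6r_i)$ and $y(U_v)\ge y(x,r_i)$.

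For $r<r_0$ take $U=\{x\}$, and for $r\ge\operatorname{diam}X$ take $U=X$. Otherwise use the smallest $r_i\ge r$, which satisfies $r_i<4r$. $\square$

The next proposition defines $\mathrm{Solve}$.

**Proposition 2.** There is a deterministic polynomial-time procedure $\mathrm{Solve}(b,k)$ that either fails or returns a solution $C$ of exactly $k$ centers in $X$. If some solution $C^*$ of at most $k$ centers in $X$ supplies $b$, then the procedure does not fail, and

$$
\Phi(C)\le2\beta^5\,\Psi_b(C^*).
$$

**Proof.** For each $x$, let $0=\rho_{x,0}<\dots<\rho_{x,\ell_x}$ be the distinct distances from $x$ to the points of $X$. Query the values $g_x(\rho_{x,i})$ and take running maxima over $i$. This gives non-decreasing numbers $\tilde g_{x,i}\in[g_x(\rho_{x,i}),2g_x(\rho_{x,i})]$. Put $\Delta_{x,i}=\tilde g_{x,i+1}-\tilde g_{x,i}\ge0$.

*Relaxation.* Over measures $y$ on $X$, minimize

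$$
V(y)=\sum_x\Big(\tilde g_{x,0}+\sum_{i<\ell_x}\Delta_{x,i}\,\big(1-y(x,\rho_{x,i})\big)_+\Big)
$$

subject to $y(X)=k$ and $y(x,r)\ge b_x(r)$ for all $x$ and $r$. The latter constraints are needed only at $r=0$ and at the jumps of $b_x$, so this is a linear program of polynomial size. The procedure fails if the program is infeasible.

For an integral $y$, the term of $x$ telescopes to $\tilde g_{x,i}$, where $\rho_{x,i}$ is the distance to the nearest center. Padding $C^*$ to $k$ centers therefore shows that the program is feasible and that its optimum $y$ has $V(y)\le2\Psi_b(C^*)$.

*Rounding.* Apply Prop. 1 to $y$, and let $U_{x,i}$ be the set it provides for $(x,\rho_{x,i})$. Consider the polytope

$$
\big\{z\in\mathbb R^X:\ \lfloor y(U)\rfloor\le z(U)\le\lceil y(U)\rceil\ \text{ for all }U\in\mathcal L\big\}.
$$

It contains $y$. Its vertices are integral, because the incidence matrix of a laminar family is totally unimodular (Schrijver, 2003). Each vertex is thus a multiset of exactly $k$ centers.

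Define $V'(z)$ like $V(z)$, with $z(U_{x,i})$ in place of $z(x,\rho_{x,i})$. On the polytope, $(1-z(U))_+$ equals $0$ if $y(U)\ge1$, and it equals $1-z(U)$ otherwise. Hence $V'$ is affine there, and we can compute a vertex $C$ with

$$
V'(C)\le V'(y)\le V(y)\le 2\Psi_b(C^*).
$$

*Cost.* Let $i(x)$ be the smallest $i$ with $C(U_{x,i})\ge1$. It exists because $y(U_{x,\ell_x})=k\geq 1$. The term of $x$ in $V'(C)$ is at least $\tilde g_{x,i(x)}$.

By Prop. 1, $C(x,24r)\ge\lfloor y(x,r)\rfloor\ge b_x(r)$ for all $r$. Moreover, $C(x,24r)\ge1$ for $r\ge\rho_{x,i(x)}$. Eqn. (1) with $\lambda=24$ gives

$$
f_x(C)\le\beta^5g_x(\rho_{x,i(x)})\le\beta^5\tilde g_{x,i(x)}.
$$

Summing over $x$ proves the claim. $\square$

## 5 Finding a Background

By Prop. 2, it suffices to show that a background tried by Alg. 1 is supplied by some solution with few centers and small truncated cost. We construct such a solution from an optimal one. The construction is used only in the analysis.

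Let $O$ minimize $\Phi$ among all multisets of $K$ points of $X$. Moving an arbitrary center to its nearest data point at most doubles its distance to every data point. By (1),

$$
\Phi(O)\le\beta\,\mathrm{OPT}. \tag{6}
$$

Fix a round of Alg. 1, with current solution $S$ and surplus $j\ge1$. We regard all elements of $S+O$ as distinct centers, even where their positions agree.

### 5.1 Isolated Pairs

Call $(s,o)\in S\times O$ an *isolated pair* if every other center $z$ of $S+O$ satisfies $d(o,z)>4\,d(s,o)$. In that case also $d(s,z)>3\,d(s,o)$. Each member of an isolated pair is thus the unique nearest neighbor of the other, so different isolated pairs are disjoint.

Let $S_0$ and $O_0$ be the centers of $S$ and $O$ that lie in isolated pairs. Let $S_1$ and $O_1$ be the remaining ones. From now on we consider the iteration of the inner loop with

$$
u=|S_1|=|O_1|+j,
$$

and $\mu$ and $b$ are given by (4) for this $u$. Note that $1\le u\le|S|$.

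**Proposition 3.**

(a) If $S_0(x,r)\ge2$, then $S_0(x,r)\le O_0(x,2r)$. The same holds with $S_0$ and $O_0$ exchanged.

(b) If $u>4j$, then there is $R\subseteq O_1$ with $|R|\ge u/12$ such that, for all $x\in X$,

$$
d(x,O-R)\le17\max\{d(x,O),\,d(x,S)\}.
$$

**Proof.** (a) Every center of $S_0$ in $B(x,r)$ has another such center within distance $2r$. Its partner is therefore within distance $2r/3$ of it and lies in $B(x,2r)$. Distinct centers have distinct partners. The argument for $O_0$ is the same.

(b) We have $|O_1|>3j$, so $O$ has more than one center. For $o\in O_1$, let $\pi(o)$ be a nearest center in $O-o$, and put $e(o)=d(o,\pi(o))$. Call $o$ *redundant* if $e(o)\le8\,d(o,S)$.

Suppose that $o\in O_1$ is not redundant, and let

$$
W_o=\{s\in S: d(o,s)<e(o)/2\}.
$$

A center $s\in S$ nearest to $o$ belongs to $W_o$. The pair $(s,o)$ is not isolated, so some third center $z$ has $d(o,z)\le4d(o,S)<e(o)/2$. This center cannot belong to $O$. Hence $|W_o|\ge2$.

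Next, $W_o\subseteq S_1$. Indeed, suppose that $s'\in W_o$ forms an isolated pair with $o'$. Then $o'\neq o$, so $d(s',o')<d(s',o)/3$. This gives $d(o,o')<e(o)$, a contradiction.

The sets $W_o$ are disjoint, since a common element of $W_o$ and $W_{o'}$ would give $d(o,o')<(e(o)+e(o'))/2\le d(o,o')$. So at most $u/2$ centers of $O_1$ are not redundant, and at least $u-j-u/2\ge u/4$ are redundant.

Join each redundant $o$ to $\pi(o)$ whenever $\pi(o)$ is redundant as well. Every subgraph of this graph has at most as many edges as vertices, and hence a vertex of degree at most two. The graph is therefore 3-colorable. Let $R$ be a largest color class. Then $|R|\ge u/12$, and $\pi(o)\notin R$ for all $o\in R$.

Let $o$ be a center of $O$ nearest to $x$. If $o\notin R$, the distance bound is immediate. Otherwise,

$$
d(x,O-R)\le d(x,o)+8\,d(o,S)\le9\,d(x,O)+8\,d(x,S).\qquad\square
$$

### 5.2 Supplying the Background

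The total mass of $\mu$ can be much larger than $u$. However, $O_0$ already supplies the part of the background that stems from $S_0$. Only the rest needs extra centers.

**Proposition 4.** There is a multiset $G$ in $X$ with $|G|\le u/16$ such that every solution containing $O_0+G$ supplies $b$.

**Proof.** Let $\mu'=S_1+u\nu$, so that $\mu=S_0+\mu'$ and $\mu'(X)=2u$. Repeat the following while at least 32 units of $\mu'$ remain. Choose a ball $B(v,\rho)$, $v\in X$, of smallest radius that contains at least 32 remaining units. Add $v$ to $G$, and delete exactly 32 units from this ball. Clearly $|G|\le u/16$.

We claim that

$$
G(x,2r)\ge\lfloor\mu'(x,r)/32\rfloor. \tag{7}
$$

Denote the right-hand side by $\ell$, and call a step *relevant* if it deletes mass from $B(x,r)$. Until $\ell$ relevant steps have occurred, $B(x,r)$ retains at least 32 units. During this time the process continues and chooses radii at most $r$. So there are at least $\ell$ relevant steps, and the first $\ell$ of them add centers within distance $2r$ of $x$. This proves (7).

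It remains to show that $(O_0+G)(x,2r)\ge\lfloor\mu(x,r)/64\rfloor$. We may assume $\mu(x,r)\ge64$. If $\mu'(x,r)\ge\mu(x,r)/2$, then (7) suffices. Otherwise $S_0(x,r)\ge\mu(x,r)/2\ge2$, and Prop. 3(a) applies. $\square$

### 5.3 Accuracy of the Background

The background must also stand in for the unknown centers of $O$. Put

$$
H=\beta^{16},\qquad \Gamma=\beta^{\,9+16\log\beta}.
$$

Call $z\in X$ *poor* if $O_1(z,r)>H\mu(z,2r)$ for some $r\ge0$. Let $P$ be the multiset of all centers of $S$ located at poor points. Call $x\in X$ *regular* if some point within distance $d(x,O)$ of $x$ is not poor. In particular, a point that is not regular is itself poor.

**Proposition 5.**

(a) $|P|\le u/H$, and $\sum_{x\text{ poor}}f_x(S)\le2\Phi(S)/H$.

(b) Every $x$ satisfies $g_x(d(x,S))\le\beta^7f_x(S)$.

(c) Every regular $x$ satisfies $g_x(d(x,O))\le\Gamma f_x(O)$.

(d) If $x$ is not regular and $d(x,S)\le d(x,O)$, then $d(x,P)=d(x,S)$.

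**Proof.** (a) We use the Vitali covering argument. Fix a witnessing radius $r_z$ for each poor $z$. Scan the poor points in non-increasing order of $r_z$, and select $z$ if $B(z,r_z)$ is disjoint from all balls selected before. Every poor point then lies in $B(z,2r_z)$ for some selected $z$. Therefore

$$
\mu(\text{poor points})\le\sum_{z\text{ selected}}\mu(z,2r_z)\le\frac1H\sum_{z\text{ selected}}O_1(z,r_z)\le\frac uH .
$$

Since $\mu=S+u\nu$, we get $|P|\le u/H$ and $\nu(\text{poor points})\le1/H$. The second claim follows because the oracle values defining $\nu$ lie in $[f_x(S),2f_x(S)]$.

(b) By (4), for all $r$,

$$
\mu(x,r)\le64\,(b_x(2r)+1)\le128\max\{b_x(2r),1\}. \tag{8}
$$

We have $S(x,r)\le\mu(x,r)$ for all $r$, and $S(x,r)=0$ for $r<d(x,S)$. Apply (1) with $\lambda=128$, $n'=S(x,\cdot)$ and $n=\max\{b_x,\mathbf 1_{d(x,S)}\}$.

(c) Let $z$ be a point with $d(x,z)\le d(x,O)$ that is not poor. By Prop. 3(a), for all $r$,

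$$
O(z,r)\le1+S_0(z,2r)+H\mu(z,2r)\le1+(H+1)\,\mu(z,2r).
$$

For $r\ge d(x,O)$ we have $B(x,r)\subseteq B(z,2r)$ and $B(z,4r)\subseteq B(x,5r)$. Together with (8), this yields

$$
O(x,r)\le1+(H+1)\,\mu(x,5r)\le256H\max\{b_x(10r),1\}.
$$

For smaller $r$ we have $O(x,r)=0$. Apply (1) with $\lambda=256H$, and note that $\lceil\log(256H)\rceil\le9+16\log\beta$.

(d) A center of $S$ nearest to $x$ lies within distance $d(x,O)$ of $x$. Its location is therefore poor, and it belongs to $P$. $\square$

### 5.4 Halving the Surplus

We can now compare $u$ with $j$. If $u$ is small, the extra centers $G+P$ fit into half of the surplus, and the cost of $S$ enters the new bound with a small coefficient. If $u$ is large, the centers $G+P$ can replace $R$, and no surplus is needed at all.

**Proposition 6.**

(a) If $u\le4j$, then some solution $C^*$ of at most $K+\lfloor j/2\rfloor$ centers in $X$ supplies $b$ and satisfies

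$$
\Psi_b(C^*)\le\Gamma\,\Phi(O)+\beta^{-8}\,\Phi(S).
$$

(b) If $u>4j$, then some solution $C^*$ of at most $K$ centers in $X$ supplies $b$ and satisfies

$$
\Psi_b(C^*)\le\beta^5\big(\Gamma\,\Phi(O)+\beta^7\,\Phi(S)\big).
$$

**Proof.** As $H\ge64$, Props. 4 and 5(a) give $|G|+|P|\le5u/64\le u/12$.

(a) Take $C^*=O+G+P$, which supplies $b$ by Prop. 4. The integer $|G|+|P|$ is at most $j/3$, and hence at most $\lfloor j/2\rfloor$.

A regular point contributes at most $\Gamma f_x(O)$ to $\Psi_b(C^*)$, by Prop. 5(c). Any other point is poor. It satisfies $d(x,C^*)\le d(x,S)$, either because $d(x,O)<d(x,S)$ or by Prop. 5(d). By Prop. 5(a) and (b), these points together contribute at most

$$
2\beta^7\Phi(S)/H\le\beta^{-8}\Phi(S).
$$

(b) Take $C^*=O-R+G+P$ with $R$ from Prop. 3(b). It has at most $K$ centers. It contains $O_0+G$ and therefore supplies $b$. There are three cases for a point $x$.

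- If $d(x,O)\le d(x,S)$, then $d(x,C^*)\le17\,d(x,S)$.
- If $d(x,S)<d(x,O)$ and $x$ is regular, then $d(x,C^*)\le17\,d(x,O)$.
- If $d(x,S)<d(x,O)$ and $x$ is not regular, then $d(x,C^*)\le d(x,S)$ by Prop. 5(d).

In each case, (3) and Prop. 5(b) or (c) give $g_x(d(x,C^*))\le\beta^5\big(\Gamma f_x(O)+\beta^7f_x(S)\big)$. Summing over $x$ proves the claim. $\square$

**Proposition 7 (main result).** For $\beta$-admissible costs, Alg. 1 runs in deterministic polynomial time and returns $K$ centers that satisfy (5).

**Proof.** There are at most $1+\log(NK)$ rounds, each with at most $2NK$ calls to $\mathrm{Solve}$. The running time is therefore polynomial.

Prop. 2 and the subsequent choice of a cheapest solution together lose a factor of at most $4\beta^5\le\beta^7$. Consider the invariant

$$
\Phi(S)\le\beta^8\,\Gamma\,\Phi(O). \tag{9}
$$

It holds initially, because $S(x,r)\ge K\ge O(x,r)$ and so $\Phi(S)\le\Phi(O)$ by (A1).

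Suppose that (9) holds in a round with $u\le4j$. By Props. 2 and 6(a), the round produces a new solution $S'$ with

$$
\Phi(S')\le\beta^7\big(\Gamma\Phi(O)+\beta^{-8}\Phi(S)\big)\le2\beta^7\,\Gamma\,\Phi(O).
$$

Hence (9) is preserved. If all rounds are of this kind, the last one produces $K$ centers that satisfy (9). The output then costs at most $2\beta^8\Gamma\Phi(O)$.

Otherwise, (9) holds in the first round with $u>4j$. Apply Props. 2 and 6(b) to the call $\mathrm{Solve}(b,K)$ of that round. Whatever happens in later rounds, the output costs at most

$$
\beta^7\cdot\beta^5\,(1+\beta^{15})\,\Gamma\,\Phi(O)\le\beta^{28}\,\Gamma\,\Phi(O).
$$

In both cases, (6) bounds the cost by $\beta^{29}\,\Gamma\,\mathrm{OPT}=\beta^{38+16\log\beta}\,\mathrm{OPT}$. $\square$

## 6 Applications

We consider objectives defined by memberships, then free energies of mixture models, and finally the hard limit.

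### 6.1 Membership-Based Objectives

Many soft objectives let each point choose a probability vector $q$ of memberships. Let $L\in\{1,2,\dots,\infty\}$. For a profile with distances $a_1\le a_2\le\dots$, define

$$
f_x(n)=\inf\Big\{\sum_i\Theta_x(q_i,a_i)\ :\ q\ge0,\ \sum_iq_i=1,\ q\text{ has at most }L\text{ non-zero entries}\Big\}. \tag{10}
$$

**Proposition 8.** Let $\Theta_x:[0,1]\times[0,\infty)\to[0,\infty)$ be non-decreasing in both arguments, with $\Theta_x(0,a)=0$ and $\Theta_x(q,a)\le\beta\,\Theta_x(q/2,a/2)$. Then the costs (10) are $\beta$-admissible for every $L$.

**Proof.** If $n\ge n'$, then $n$ has at least as many distances as $n'$, and its $i$-th smallest distance is no larger. Copying the memberships from $n'$ to $n$ gives (A1).

For (A2), take memberships $q_i',q_i''$ of the two copies of center $i$ in $n^+$, and put $q_i=q_i'+q_i''$. This does not increase the number of non-zero entries. Since $\max\{q_i',q_i''\}\ge q_i/2$,

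$$
\Theta_x(q_i,a_i)\le\beta\,\Theta_x(q_i/2,a_i/2)\le\beta\big(\Theta_x(q_i',a_i/2)+\Theta_x(q_i'',a_i/2)\big).
$$

Sum over $i$ and take the infimum. $\square$

Fuzzy $K$-means with point weights $w_x\geq0$ is the case $\Theta_x=w_xq^ma^2$, for which $\beta=2^{m+2}$. Its cost is zero if $a_1=0$. Otherwise, minimizing over $q$ gives

$$
f_x(n)=w_x\,a_1^2\,\Big(\sum_{i\le L}(a_1/a_i)^{2/(m-1)}\Big)^{1-m}. \tag{11}
$$

The first summand is one and all others lie in $[0,1]$. So (11) can be evaluated within a factor two in polynomial time, however close $m$ is to one.

**Corollary 1.** Fix $m_0>1$. Fuzzy $K$-means has a deterministic polynomial-time $2^{O(m_0^2)}$-approximation in every metric space, when $K$, $L$ and the rational fuzzifier $m\in(1,m_0]$ are all part of the input. $\square$

Power $K$-means with exponent $s<0$ equals fuzzy $K$-means with $m=1-1/s$, up to a factor that does not depend on the centers. One absolute constant therefore covers all $s\le-1$. The case $s=-1$ is $K$-harmonic means. Kernel versions are covered as well, because the algorithm uses only distances between data points.

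Two further examples have oracles given by convex quadratic programs.

- The polynomial fuzzifier $\Theta=(\gamma q^2+(1-\gamma)q)\,a^2$ of Klawonn and Höppner (2003) has $\beta=16$ for all $\gamma\in[0,1]$.
- Quadratic regularization, $\Theta=qa^2+Tq^2$, has $\beta=8$ for all $T\ge0$.

Admissibility is also preserved by sums, maxima and minima of costs. For instance, each point may be allowed to opt out for an individual penalty.

### 6.2 Free Energies of Mixture Models

Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\psi(2a)\le4\psi(a)$. We assume that $\psi$ can be evaluated efficiently to any relative precision. For $K$ centers define

$$
F_x(C)=-\ln\Big(\frac1K\sum_{c\in C}e^{-\psi(d(x,c))}\Big),\qquad F(C)=\sum_{x\in X}F_x(C).
$$

For $\psi(a)=a^2/T$, this is the free energy of deterministic annealing with a uniform prior on the centers, divided by $T$. More generally, when $\psi(0)=0$, it is the negative log-likelihood of an equal-weight mixture, measured from the peak of the component density. Gaussian, Laplace and Student-$t$ components all satisfy the condition on $\psi$.

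At high temperature $F_x$ is close to zero, and duplicating centers can change it by an unbounded factor. One additional step removes this difficulty.

**Proposition 9.** $F$ has a deterministic polynomial-time approximation whose ratio is an absolute constant, independent of $\psi$.

**Proof.** For $z\in X$ and $1\le k\le K$, define

$$
f^{z,k}_x(n)=1-\ln\Big(\frac1K\Big[(K-k)\,e^{-\psi(d(x,z))}+\sum_{i\le k}e^{-\psi(a_i)}\Big]\Big),
$$

where missing distances contribute zero to the sum. On a solution of $k$ centers, this equals $1+F_x$ after $K-k$ further centers are placed at $z$.

These costs are 4-admissible. Condition (A1) is clear. For (A2), let $Q\in(0,1]$ be the argument of the logarithm with each $a_i$ replaced by $a_i/2$. By $\psi(a)\le4\psi(a/2)$ and Jensen's inequality, the argument for $n$ is at least $Q^4$. The argument for $n^+$ is at most $2Q$. Hence

$$
f_x^{z,k}(n)\le1+4\ln(1/Q)\le4\big(1-\ln2+\ln(1/Q)\big)\le4f_x^{z,k}(n^+).
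$$

Let $\kappa$ be the ratio in (5) for $\beta=4$. We compute the following candidates and return the cheapest.

- Run Alg. 1 on all of $X$ with $k=K$.
- For each $z\in X$ and $0\le k<K$, place $K-k$ centers at $z$. Choose the other $k$ centers by running Alg. 1 with costs $f^{z,k}_x$ on $X_z=\{x:\psi(d(x,z))>4\}$. The cases $k=0$ and $|X_z|\le1$ are solved directly.

Let $C^*$ be any solution with $K$ centers, and write $F_x^*=F_x(C^*)$. Let $z$ minimize $F_x^*$ over $X$, and put $\eta=F_z^*$. If $\eta\ge1/10$, the first candidate costs at most $\kappa\sum_x(1+F^*_x)\le11\kappa F(C^*)$.

Now let $\eta<1/10$. The inequalities $\min\{1,v\}/2\le1-e^{-v}\le v$ for $v\ge0$ imply

$$
\frac1K\sum_{c\in C^*}\min\{1,\psi(d(x,c))\}\le2F_x^*. \tag{12}
$$

Call $c\in C^*$ *near* if $\psi(d(z,c))\le1$, and let $k$ be the number of the other centers. By (12), $k\le2\eta K\le K/5$. We bound the cost of the candidate for this $z$ and $k$.

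Let $x\notin X_z$. Every center is at distance at least $d(x,z)/2$ from $x$ or from $z$. Adding (12) for $x$ and for $z$ therefore gives $\psi(d(x,z))/4\le4F_x^*$. The cost of $x$ in the candidate is at most

$$
\psi(d(x,z))-\ln(1-k/K)\le16F_x^*+4\eta\le20F_x^*.
$$

Let $x\in X_z$. Then $\psi(d(x,z)/2)>1$, so every near center $c$ has $d(z,c)<d(x,z)/2<d(x,c)$. This has two consequences.

- We have $\psi(d(x,c))>1$ for at least $4K/5$ centers. So $F_x^*\ge2/5$ by (12).
- Moving the near centers to $z$ multiplies each $\psi(d(x,c))$ by at most four. By Jensen's inequality, it multiplies $F_x^*$ by at most four.

The remaining $k$ centers of $C^*$ thus have $f_x^{z,k}\le1+4F_x^*\le7F_x^*$. By Prop. 7, the candidate costs at most $7\kappa\sum_{x\in X_z}F_x^*$ on $X_z$.

In all cases some candidate costs at most $11\kappa F(C^*)$. Comparing the candidates within a factor two gives the ratio $22\kappa$. $\square$

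The same centers also approximate truncated free energies. Let $F^{(L)}$ be defined like $F$, with each sum restricted to the $L\le K$ nearest centers. By Props. 3 and 7 of Lücke (2016), $-F^{(L)}$ is, up to an additive constant, the best variational bound attained by posteriors truncated to $L$ components per point. We have

$$
\max\{F,\ N\ln(K/L)\}\le F^{(L)}\le F+N\ln(K/L).
$$

The output of Prop. 9 is therefore a $(22\kappa+1)$-approximation for all $L$ simultaneously.

### 6.3 The Hard Limit and Lower Bounds

Standard reductions show that a constant factor is the right form of guarantee. We use two published results.

- There is $\varepsilon_0>0$ such that Euclidean $K$-means is NP-hard to approximate within $1+\varepsilon_0$ (Awasthi et al., 2015).
- For every $\varepsilon>0$, it is NP-hard to distinguish set systems in which $K$ sets cover all elements from those in which any $K$ sets cover at most a fraction $1-1/e+\varepsilon$ (Feige, 1998).

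**Proposition 10.** Unless P = NP, the following hold.

(a) Fuzzy $K$-means in $\mathbb R^D$ with $m=1+2/D$ has no polynomial-time approximation scheme. Neither has $F$ with $\psi(a)=a^2/T$ and $T$ part of the input.

(b) For no fixed $\beta>3$ is there a polynomial-time $\beta/3$-approximation for all $\beta$-admissible costs.

**Proof.** (a) Let $\mathrm{km}(C)$ be the $K$-means cost. Eqn. (11) gives the known inequality $K^{1-m}\,\mathrm{km}\le\Phi\le\mathrm{km}$. Append zero coordinates to the data until $K^{2/D}\le\sqrt{1+\varepsilon_0}$. A $\sqrt{1+\varepsilon_0}$-approximation for $\Phi$ is then a $(1+\varepsilon_0)$-approximation for $K$-means.

Similarly, $\mathrm{km}\le TF\le\mathrm{km}+NT\ln K$. For $K<N$ we have $\mathrm{km}\ge r_0^2/4$, where $r_0$ is the smallest distance between data points. Hence a sufficiently small $T$ of polynomial bit length gives the same conclusion.

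(b) We may assume that every element lies in some set. Let the metric space consist of the elements and the sets. An element has distance one from each set containing it, and all other distances are two. Give the sets cost zero, and give the elements cost $\max\{1,a_1\}^{\log\beta}$. These costs are $\beta$-admissible.

A center at an element can be moved to a set containing it without increasing the cost. If $K$ sets cover everything, every element pays one. In the other case of Feige's theorem, with $\varepsilon$ small, more than a third of the elements pay $\beta$ in every solution. $\square$

## 7 Discussion

Props. 1 and 2 optimize a soft objective once a background is fixed. Props. 3 to 7 show how to find a background and end with exactly $K$ centers. Props. 8 to 10 give applications and limits.

**Relation to hard clustering.** Keeping only the nearest center and ignoring the others can change the fuzzy cost by a factor $K^{m-1}$. The truncated cost (2) also keeps only the nearest center, but accounts for the others through counting constraints. By (A2), these counts need only be correct up to constant factors.

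**Relation to bicriteria approximations.** The intermediate solutions of Alg. 1 use more than $K$ centers. Simply discarding the surplus is not possible, because removing one isolated center can increase the cost without bound. Losing a constant factor in each of logarithmically many rounds would also give a polynomial ratio. Prop. 6 avoids both problems. In case (a), the error inherited from $S$ contracts. Case (b) amplifies it, but is needed only once.

**Outlook and conclusion.** Monotonicity and one doubling condition suffice for a constant-factor approximation of soft clustering. For fuzzy $K$-means with a bounded fuzzifier in the input, and for the free energy with the temperature in the input, this settles approximability up to the value of the constant. Prop. 10(a) uses the hard limit and says nothing about any one fixed fuzzifier.

Three questions are left open. The best ratio for general admissible costs lies between $\beta/3$ and $\beta^{O(\log\beta)}$. Our ratio for fuzzy $K$-means is not uniform as $m\to\infty$. Finally, we do not know whether the duplication of centers can be dropped from (A2), which would unify our result with those for fault-tolerant clustering.

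## References

Aggarwal, V. and Krishnan, S. (2012). Achieving approximate soft clustering in data streams. arXiv:1207.6199.

Arthur, D. and Vassilvitskii, S. (2007). k-means++: The advantages of careful seeding. *SODA*.

Awasthi, P., Charikar, M., Krishnaswamy, R., and Sinop, A. K. (2015). The hardness of approximation of Euclidean k-means. *SoCG*.

Aziz, H., Lee, B. E., Morota Chu, S., and Vollen, J. (2024). Proportionally representative clustering. *WINE*.

Bajpai, T., Chakrabarty, D., Chekuri, C., and Negahbani, M. (2021). Revisiting priority k-center: Fairness and outliers. *ICALP*.

Bezdek, J. C. (1981). *Pattern Recognition with Fuzzy Objective Function Algorithms*. Plenum.

Blömer, J., Brauer, S., and Bujna, K. (2018). Coresets for fuzzy K-means with applications. *ISAAC*. See also arXiv:1612.07516.

Blömer, J., Brauer, S., and Bujna, K. (2020). A complexity theoretical study of fuzzy K-means. *ACM Transactions on Algorithms*, 16(4). See also arXiv:1512.05947.

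Byrka, J., Skowron, P., and Sornat, K. (2018). Proportional approval voting, harmonic k-median, and negative association. *ICALP*.

Chen, X., Fain, B., Lyu, L., and Munagala, K. (2019). Proportionally fair clustering. *ICML*.

Cohen-Addad, V., Feldmann, A. E., and Saulpic, D. (2019). Near-linear time approximation schemes for clustering in doubling metrics. *FOCS*.

Cohen-Addad, V., Klein, P. N., and Mathieu, C. (2016). Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *FOCS*.

Dunn, J. C. (1973). A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *Journal of Cybernetics*, 3(3).

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

Fichtenberger, H., Lattanzi, S., Norouzi-Fard, A., and Svensson, O. (2021). Consistent k-clustering for general metrics. *SODA*.

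Hajiaghayi, M., Hu, W., Li, J., Li, S., and Saha, B. (2016). A constant factor approximation algorithm for fault-tolerant k-median. *ACM Transactions on Algorithms*, 12(3).

Huleihel, W., Mazumdar, A., and Pal, S. (2021). Fuzzy clustering with similarity queries. *NeurIPS*.

Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R., and Wu, A. Y. (2004). A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28.

Klawonn, F. and Höppner, F. (2003). What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier. *IDA*.

Lücke, J. (2016). Truncated variational expectation maximization. arXiv:1610.03113.

Rose, K., Gurewitz, E., and Fox, G. C. (1990). Statistical mechanics and phase transitions in clustering. *Physical Review Letters*, 65(8).

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

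Teboulle, M. (2007). A unified continuous optimization framework for center-based clustering methods. *JMLR*, 8.

Winkler, R., Klawonn, F., and Kruse, R. (2011). Fuzzy c-means in high dimensional spaces. *International Journal of Fuzzy System Applications*, 1(1).

Xu, J. and Lange, K. (2019). Power k-means clustering. *ICML*.

Zhang, B., Hsu, M., and Dayal, U. (1999). K-harmonic means – a data clustering algorithm. Technical report, HP Laboratories.
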